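\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\eps{{\varepsilon}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Optimal Bounded Noise for Count Queries:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the private release of a count using bounded, unbiased integer noise that equals zero with a prescribed probability $\eta$. Sadeghi, Asoodeh and Calmon gave formulas for the smallest singleton privacy parameter $\delta$ and for the noise attaining it. We derive these formulas from two telescoping sums and one interpolation, without comparing the competing lower bounds with each other. The proof also shows that the optimal noise is unique, and that the formulas are valid exactly when $\eta$ is at least an explicit threshold, which never exceeds $1/7$. Below the threshold the original statement is false, and we determine the correct optimum.
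\end{abstract}

\section{Introduction}
A statistical agency that publishes census counts has to protect the people it has counted. Differential privacy (DP) \cite{dmns} makes this duty precise, and it is usually met by releasing $Y=n+Z$ in place of the true count $n$, where $Z$ is random. Users of the data would like $Y$ to be an integer that is unbiased, never far from $n$, and often exactly right. The design question is how much privacy these demands allow.

Linear programming is a familiar tool for such questions. It underlies the optimality of geometric noise under pure DP \cite{grs}, and its duality theory gives lower bounds on integer noise under approximate DP \cite{gv}. Later work found a piecewise linear trade-off for modular noise under probabilistic DP \cite{kadam}, and computed the DP parameters of the bounded noise of the Australian Bureau of Statistics \cite{sc}. More recently, it was shown in \cite{rv} that, when outputs must stay in the range of the query, a mixture of two kernels minimizes the worst-case error probability.

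Our subject is the main theorem of Sadeghi, Asoodeh and Calmon \cite[Theorem~3]{sac}. They require $|Z|\le D$ and $\Pr(Z=0)=\eta$, impose the DP inequality on single outputs, and identify the least $\delta$ as the largest of $D+1$ explicit numbers $\delta_k$. Their proof, the only one we know of, has four stages. It derives the bounds $\delta_k$ by successive elimination of variables. It then compares $\delta_k$ with $\delta_{k+1}$ through identities between products of polynomials in $e^\eps$. It orders the resulting crossover points by another such identity. Finally, it substitutes the winning bound into a recursion and checks that the solution is non-negative and normalized.

In this paper, we write each bound as a telescoping sum, so that its equality case can be read off. We meet that equality case by mixing a fixed non-negative sequence with its shift. This replaces the last three stages: a bound that is attained is necessarily the largest, and a normalized non-negative sequence is already a distribution. No result of \cite{sac}, or of any other paper, is assumed.

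The formulation, the numbers $\delta_k$, the crossover points and the optimal coefficients are due to \cite{sac}. Summing constraints with non-negative weights is weak duality, as used in \cite{gv}, and our weights condense the elimination in \cite{sac}. The sequence that we mix arises by making consecutive DP inequalities tight, an idea found in \cite{sac} and also in \cite{dvgm,dms}.

The statement in \cite{sac} needs one correction. It is made for every $\eta\in(0,1)$, but its proof checks only one of two families of constraints, and the other family is violated when $\eta$ is small. Theorem~\ref{thm:main} proves the statement for all parameters for which it is true, including every $\eta\ge1/7$, and disproves it for the rest. Theorem~\ref{thm:small}, which is not needed for that proof, gives the optimum in the remaining range.

Notation: We write $[a:b]$ for the set of integers from $a$ to $b$, and $[b]$ for $[1:b]$. Empty sums are zero.

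\section{Problem Formulation}
Fix integers $N>D\ge1$ and real numbers $\eps\ge0$ and $\eta\in(0,1)$. As in \cite{sac}, put
\[
\bar\eta\doteq1-\eta,\qquad E\doteq e^\eps,\qquad B\doteq\frac{2}{\bar\eta},\qquad C\doteq\frac{2\eta}{\bar\eta}.
\]
For each true count $n\in[D:N]$, the noise in $Y=n+Z$ must have three properties.
\begin{enumerate}
\item[\textbf{P1.}] It takes values in $[-D:D]$.
\item[\textbf{P2.}] It equals zero with probability $\eta$.
\item[\textbf{P3.}] It has mean zero.
\end{enumerate}
The theorem of \cite{sac} concerns noise that is symmetric and independent of $n$. We describe such noise by a \emph{coefficient vector}, meaning a non-negative vector $\alpha=(\alpha_0,\dots,\alpha_{D+1})$ with
\[
\alpha_0=C,\qquad \alpha_1+\dots+\alpha_D=1,\qquad \alpha_{D+1}=0.
\]
Its distribution is $p_Z(z)=\alpha_{|z|}/B$ for $|z|\le D$, and zero elsewhere. Thus $p_Z(0)=\eta$ and $p_Z(\pm i)=\alpha_i\bar\eta/2$.

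\subsection{The $(\eps,\delta)$ Conditions}
The linear program of \cite{sac} minimizes $\delta$ subject to
\begin{equation}\label{eq:lp}
p_Y(y|n)\le E\,p_Y(y|n')+\delta
\end{equation}
for all outputs $y$ and all $n,n'\in[D:N]$ with $|n-n'|=1$. These are the DP inequalities for singleton events. As observed in \cite{sac}, summing them over the support of $p_Y(\cdot|n)$ gives $(\eps,(2D+1)\delta)$-DP. Let $\delta^*$ be the minimum of $\delta$ over all coefficient vectors; it is attained by compactness.

Since $p_Y(y|n)=p_Z(y-n)$, condition \eqref{eq:lp} compares adjacent entries of $\alpha$ in both orders. It is therefore equivalent to
\begin{align}
g_i\doteq\alpha_i-E\alpha_{i+1}&\le B\delta,\qquad i\in[0:D],\label{eq:down}\\
\alpha_{i+1}-E\alpha_i&\le B\delta,\qquad i\in[0:D].\label{eq:up}
\end{align}
Note that $g_D=\alpha_D$ forces $\delta\ge0$. The family \eqref{eq:up} is the one left unchecked in \cite{sac}.

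\section{Explicit Solutions for $n\ge D$}
For any integer $k$, let $s_k\doteq\sum_{j=0}^{k-1}E^j$. This sequence is non-decreasing, vanishes for $k\le0$, and satisfies
\begin{equation}\label{eq:s}
s_k-Es_{k-1}=\begin{cases}1,&k\ge1,\\0,&k\le0.\end{cases}
\end{equation}
We also use the sums
\[
S_k\doteq\sum_{i=1}^{k}s_i=\sum_{j=0}^{k-1}(k-j)E^j,\qquad
T_k\doteq\sum_{i=0}^{k-1}(s_k-s_i)=\sum_{j=0}^{k-1}(j+1)E^j.
\]

\subsection{Lower Bounds on $\delta^*$}
In this notation, the bounds of \cite{sac} and their maximum are
\[
\delta_k\doteq\frac{Cs_k-E^k}{BT_k}\quad(k\in[D]),\qquad
\delta_{D+1}\doteq\frac{1}{BS_D},\qquad
\tilde\delta\doteq\max_{k\in[D+1]}\delta_k.
\]

\begin{lemma}\label{lem:lb}
If a coefficient vector $\alpha$ satisfies \eqref{eq:down}, then $\delta\ge\tilde\delta$. Moreover, $\delta=\delta_k$ if and only if
\begin{align}
&g_0=\dots=g_{k-1}=B\delta\ \text{ and }\ \alpha_i=0\text{ for }i>k, &&\text{when }k\in[D],\label{eq:eqI}\\
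&g_1=\dots=g_D=B\delta, &&\text{when }k=D+1.\label{eq:eqII}
\end{align}
\end{lemma}
\begin{proof}
For $k\in[D]$, we have
\begin{align*}
B\delta\,T_k&\ \ge\ \sum_{i=0}^{k-1}(s_k-s_i)\,g_i\ =\ Cs_k-E^k\sum_{i=1}^k\alpha_i\ \ge\ Cs_k-E^k,\\
B\delta\,S_D&\ \ge\ \sum_{i=1}^{D}s_i\,g_i\ =\ \sum_{i=1}^D\alpha_i\ =\ 1.
\end{align*}
Indeed, by \eqref{eq:s}, the coefficient of $\alpha_i$ in the first weighted sum is $(s_k-s_i)-E(s_k-s_{i-1})=(1-E)s_k-1=-E^k$ for $i\in[k]$, and in the second it is $s_i-Es_{i-1}=1$ for $i\in[D]$. All the weights are positive, which gives the equality conditions.
\end{proof}

\subsection{Achievability of the Lower Bounds}
The crossover points of \cite{sac} are $C_k\doteq s_{k+1}/S_k$ for $k\in[D]$, together with $C_0\doteq\infty$ and $C_{D+1}\doteq0$. The coefficients proposed there are the following.

\begin{definition}[{\cite[Definition~2]{sac}}]\label{def:alpha}
Put $\alpha_0^*=C$ and $\alpha^*_{D+1}=0$. If $C\le C_D$, let
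\[
\alpha_j^*=E\alpha_{j+1}^*+B\tilde\delta,\qquad j=D,\dots,1.
\]
If $C>C_D$, take $k\in[D]$ with $\delta_k=\tilde\delta$, let
\[
\alpha_j^*=\frac{\alpha_{j-1}^*-B\tilde\delta}{E},\qquad j=1,\dots,k,
\]
and let $\alpha_j^*=0$ for $j>k$.
\end{definition}

These recursions are exactly the equality conditions \eqref{eq:eqII} and \eqref{eq:eqI} at $\delta=\tilde\delta$. The proof of the main theorem will show that the required $k$ exists and that its choice does not matter.

\begin{theorem}\label{thm:main}
Let $C_*\doteq s_{D-1}/S_D$.
\begin{enumerate}
\item[(a)] If $k\in[D+1]$ and $C_k\le C\le C_{k-1}$, then $\tilde\delta=\delta_k$.
\item[(b)] If $C\ge C_*$, then $\alpha^*$ is a coefficient vector satisfying \eqref{eq:lp} with $\delta=\tilde\delta$, it is the only one, and
\[
\delta^*=\tilde\delta.
\]
\item[(c)] If $C<C_*$, then $\delta^*>\tilde\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
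Take any $k$ as in (a). There is one, because $C_0=\infty$ and $C_{D+1}=0$. We construct a pair $(\alpha,\delta)$ that satisfies \eqref{eq:down} and the $k$th equality condition.

Suppose that $k\le D$. For $\theta\in[0,1]$, consider the non-negative, non-increasing sequence
\begin{equation}\label{eq:mix}
v_i\doteq(1-\theta)s_{k-i}+\theta s_{k+1-i},\qquad\text{and put}\qquad
V\doteq\sum_{i=1}^Dv_i=(1-\theta)S_{k-1}+\theta S_k.
\end{equation}
The quantity $v_0-CV$ equals $s_k-CS_{k-1}\ge0$ at $\theta=0$, and $s_{k+1}-CS_k\le0$ at $\theta=1$. Choose $\theta$ to make it zero. Then $V=v_0/C>0$, and $\alpha_i\doteq v_i/V$ is a coefficient vector that vanishes for $i>k$. By \eqref{eq:s}, the difference $v_i-Ev_{i+1}$ is $1$ for $i<k$, is $\theta$ for $i=k$, and is $0$ for $i>k$. Hence \eqref{eq:down} and \eqref{eq:eqI} hold with $B\delta=1/V$.

Suppose that $k=D+1$. Take $\alpha_i\doteq s_{D+1-i}/S_D$ for $i\in[D]$, and $B\delta=1/S_D$. Then \eqref{eq:s} gives \eqref{eq:eqII}, and also $g_0\le C_D-Es_D/S_D=B\delta$. Hence \eqref{eq:down} holds.

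In both cases, Lemma~\ref{lem:lb} gives $\delta_k=\delta\ge\tilde\delta$. So $\delta=\delta_k=\tilde\delta$, which proves (a). By the same lemma, any coefficient vector satisfying \eqref{eq:down} at $\tilde\delta$ obeys the equality condition of every maximizing index, and hence the recursion of Definition~\ref{def:alpha}. Thus $\alpha=\alpha^*$, and no other coefficient vector satisfies \eqref{eq:down} at $\tilde\delta$. Consequently $\delta^*\ge\tilde\delta$, with equality if and only if $\alpha$ also satisfies \eqref{eq:up}.

Constraint \eqref{eq:up} holds whenever $\alpha_{i+1}\le\alpha_i$. If $C>C_D$, then $k\le D$ and this covers every $i$. If $C\le C_D$, we may take $k=D+1$, and it covers every $i\ge1$. The remaining constraint reads $EC\ge(s_D-1)/S_D$, which is $C\ge C_*$ by \eqref{eq:s}. Since $C_*<C_D$, both (b) and (c) follow.
\end{proof}

\begin{remark}
The hypothesis of (b) holds whenever $\eta\ge1/7$, that is, $C\ge1/3$. Indeed, $C_*=0$ for $D=1$, while $S_D\ge s_{D-2}+s_{D-1}+s_D\ge3s_{D-1}$ for $D\ge2$. The value $C_*=1/3$ occurs at $D=2$ and $\eps=0$.
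\end{remark}

\begin{remark}
The proof used neither the ordering of the crossover points nor the converse of (a), which are treated in \cite[Lemma~4 and Theorem~2]{sac}. Both are easy to recover. Summing \eqref{eq:s} gives $C_k=E-1+(k+1)/S_k$ for $k\in[D]$. This decreases strictly, because $S_k/(k+1)$ is the mean of $s_0<\dots<s_k$. Next, suppose $\tilde\delta=\delta_k$. If $k\le D$, then \eqref{eq:eqI} gives $\alpha^*=B\tilde\delta\,v$ with $\theta=\alpha_k^*/(B\tilde\delta)\in[0,1]$, so $C=v_0/V$ lies between $C_k$ and $C_{k-1}$. If $k=D+1$, then \eqref{eq:eqII} and $g_0\le B\tilde\delta$ give $C\le C_D$.
\end{remark}

\subsection{The Optimum for Small $\eta$}
When $C<C_*$, the noise distribution dips at zero, and \eqref{eq:up} limits how fast it can rise again. We handle this with an upper envelope, in the manner of McShane's extension of Lipschitz functions \cite{mcshane}. Together, \eqref{eq:down} and \eqref{eq:up} say that $\alpha_i\le E\alpha_j+B\delta$ whenever $|i-j|=1$. The right side increases with $\alpha_j$, so these inequalities are preserved by entrywise minima and maxima of sequences.

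\begin{theorem}\label{thm:small}
If $C\le C_D$, and in particular if $C<C_*$, then
\[
\delta^*=\gamma\doteq\max_{m\in[0:D]}\frac{1-CEs_m}{B(S_m+S_{D-m})}.
\]
\end{theorem}
\begin{proof}
For $\delta\ge0$ and $i\in[0:D+1]$, put
\[
a_i\doteq CE^i+B\delta s_i,\qquad b_i\doteq B\delta s_{D+1-i},\qquad u_i\doteq\min\{a_i,b_i\}.
\]
The sequence $a$ is non-decreasing and makes \eqref{eq:up} tight. The sequence $b$ is non-increasing and makes \eqref{eq:down} tight. Hence both satisfy \eqref{eq:down} and \eqref{eq:up}, and so does $u$. By monotonicity, $u$ follows $a$ on an initial segment and $b$ afterwards. Therefore
\[
\sum_{i=1}^Du_i=\min_{m\in[0:D]}\Big(\sum_{i=1}^ma_i+\sum_{i=m+1}^Db_i\Big)
=\min_{m\in[0:D]}\big(CEs_m+B\delta(S_m+S_{D-m})\big).
\]
This is less than $1$ for $\delta<\gamma$ and equals $1$ for $\delta=\gamma$.

For a feasible $\alpha$, iterating \eqref{eq:up} from $\alpha_0=C$ and \eqref{eq:down} from $\alpha_{D+1}=0$ gives $\alpha_i\le u_i$. Hence $\delta^*\ge\gamma$. Conversely, take $\delta=\gamma$. The term $m=0$ shows that $B\delta\ge1/S_D$, so $b_0\ge C_D\ge C=a_0$. Thus $u_0=C$ and $u_{D+1}=0$, and $u$ is a feasible coefficient vector.
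\end{proof}

\begin{remark}
If $N\ge3D$, then $\delta^*$ remains optimal when the noise may be asymmetric and may depend on $n\in[D:N]$. Let $p_Y$ be any mechanism satisfying P1, P2 and \eqref{eq:lp}. For $0<|z|\le D$, define
\[
w^z_j\doteq B\,p_Y\big(2D+z\,\big|\,2D+z-j\operatorname{sgn}z\big),\qquad j\in[0:D+1].
\]
All the counts involved lie in $[D:3D]$. Each $w^z$ starts at $C$, ends at $0$, and satisfies \eqref{eq:down} and \eqref{eq:up}. The same is true of their entrywise minimum $\underline w$ and maximum $\overline w$. Since $\sum_zw^z_{|z|}=B\bar\eta=2$, we have $\sum_{i=1}^D\underline w_i\le1\le\sum_{i=1}^D\overline w_i$. Some convex combination of $\underline w$ and $\overline w$ is therefore a coefficient vector that is feasible with the same $\delta$.
\end{remark}

\section{Numerical Results}
We first check \eqref{eq:mix} against the example in \cite{sac}, where $\eps=2.18$, $\eta=0.8$ and $D=6$. Here $C=8$ lies between $C_3\approx7.887$ and $C_2\approx8.123$, so $k=3$. The equation $v_0=CV$ gives $\theta\approx0.1063$ and $V\approx20.21$. Hence $\delta^*\approx0.0049$, $p_Z(\pm1)\approx0.08987$ and $p_Z(\pm2)\approx0.00960$, in agreement with the values reported there.

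Next, take $D=2$ and $E=2$. Theorems~\ref{thm:main} and \ref{thm:small} give
\[
\delta^*=\begin{cases}
(1-5\eta)/4, & 0<\eta\le1/9,\\
(1-\eta)/8, & 1/9\le\eta\le7/15,\\
\eta-2/5, & 7/15\le\eta\le3/5,\\
2\eta-1, & 3/5\le\eta<1.
\end{cases}
\]
On the third interval, for instance, the optimal noise on $[-2:2]$ is a mixture of $\frac1{15}(1,3,7,3,1)$ and $\frac15(0,1,3,1,0)$.

The formula $\tilde\delta$ misses the first interval, as one can see directly at $\eta=0.04$. There $\tilde\delta=0.12$. However, \eqref{eq:lp} requires $p_Z(1)\le0.08+\delta$ and $p_Z(2)\le\delta$, while $p_Z(1)+p_Z(2)=0.48$. This forces $\delta\ge0.2$.

\section{Conclusion}
We obtained the optimal mechanism of \cite{sac} by reading off the equality cases of two telescoping sums and meeting them with a mixture of two shifted sequences. The same argument gave uniqueness and the exact range of validity of the formula $\delta^*=\tilde\delta$. A separate envelope argument gave the optimum outside that range.

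Like the theorem of \cite{sac}, our results assume $n\ge D$. For smaller counts, non-negativity of the output cuts off one side of the noise, and zero bias becomes a real constraint. It would be interesting to know whether similar weighted sums identify the optimum there.

\begin{thebibliography}{10}
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. Theory of Cryptography Conference}, 2006, pp.~265--284.
\bibitem{grs} A.~Ghosh, T.~Roughgarden, and M.~Sundararajan, ``Universally utility-maximizing privacy mechanisms,'' \emph{SIAM J. Comput.}, vol.~41, no.~6, pp.~1673--1693, 2012.
\bibitem{gv} Q.~Geng and P.~Viswanath, ``Optimal noise adding mechanisms for approximate differential privacy,'' arXiv:1305.1330, 2013.
\bibitem{kadam} S.~Kadam, A.~Scaglione, N.~Ravi, S.~Peisert, B.~Lunghino, and A.~Shumavon, ``Optimum noise mechanism for differentially private queries in discrete finite sets,'' arXiv:2111.11661, 2021.
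\bibitem{sc} P.~Sadeghi and C.-H. Chien, ``On the connection between the ABS perturbation methodology and differential privacy,'' \emph{J. Privacy and Confidentiality}, vol.~14, no.~2, 2024.
\bibitem{rv} B.~Rassouli and M.~Varasteh, ``Differentially private consistent release of counting queries,'' arXiv:2607.10952, 2026.
\bibitem{sac} P.~Sadeghi, S.~Asoodeh, and F.~du~Pin Calmon, ``Differentially private mechanisms for count queries,'' arXiv:2007.09374, 2020.
\bibitem{dvgm} D.~Desfontaines, J.~Voss, B.~Gipson, and C.~Mandayam, ``Differentially private partition selection,'' \emph{Proc. Privacy Enhancing Technologies}, 2022.
\bibitem{dms} R.~G.~L. D'Oliveira, M.~M\'edard, and P.~Sadeghi, ``Differential privacy for binary functions via randomized graph colorings,'' arXiv:2102.05172, 2021.
\bibitem{mcshane} E.~J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, pp.~837--842, 1934.
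\end{thebibliography}
\end{document}
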